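# Crossing a Gap with the KALE Flow: A Sharp Particle Threshold for Targets with Disconnected Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the KALE flow, a kernel relaxation of the Kullback-Leibler (KL) gradient flow, moves mass between the components of the support of its target. For the Gaussian kernel and small regularization $\lambda$, the cost of a gap is set by Siciak's extremal function $V$ of the support, on the scale $n=\log(1/\lambda)/\log\log(1/\lambda)$. The largest mass that a distribution with bounded KALE can place at $x$ is $e^{-(V(x)+o(1))n}$. Let $\kappa_*$ be the height of the mountain pass of $V$ between the components. In every dimension, once the KALE is bounded, the flow needs time at least $e^{(\kappa_*-o(1))n}$ to move a fixed mass over this pass, and particle descent with $e^{\kappa n}$ particles never does so if $\kappa<\kappa_*$. Both exponents are optimal among curves with bounded KALE and kinetic energy. On the line, we prove that the particle threshold is sharp for the algorithm itself. If $\kappa>\kappa_*$, then KALE particle descent, with equal weights and no noise, converges to accuracy $\lambda^c$ from a neighborhood of the target whose size does not depend on $\lambda$.

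## 1 Introduction

We consider the task of correcting the weights that a source $P$ gives to the separate pieces of a target $Q$. A Wasserstein gradient flow moves mass continuously, so the mass has to travel through regions where $Q$ vanishes. The KL divergence is infinite on such paths, and the KL flow keeps the initial weights forever.

Glaser, Arbel and Gretton [1] replace the KL by the KALE, which is always finite and interpolates between the KL and the Maximum Mean Discrepancy (MMD). They interpret it as softening the support constraint of the KL, and their particle experiments include targets with several components. They also observe that outliers separated from the bulk of the target are hard to recover. This suggests a question: *how soft is the constraint, and how much time and how many particles does it take to cross a gap?*

We study this question for the Gaussian kernel used in the experiments of [1]. In Section 2 we compute the exponential rate at which the KALE suppresses mass outside the support. In Section 3 we deduce a lower bound of Arrhenius type on the crossing time, and we show that energy dissipation allows no better exponent. Section 4 contains the main result. On the line, the number of particles that the algorithm of [1] needs in order to correct a small, fixed error in the weights is

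$$
N=\exp\Big((\kappa_*+o(1))\,\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\Big),
$$

where $\kappa_*$ is the maximum of the Green function of the support over its gaps. Here $\lambda$ tends to zero first, and then the size of the error. The constant depends neither on the bandwidth nor on the density of the target. Section 5 gives explicit examples.

**Related work.** The convergence criterion of [1], adapted from [2], requires a weighted negative Sobolev norm to stay bounded. That norm is infinite for a source that lives on the support and has the wrong weights. Stein et al. [3] identify the KALE as a Moreau envelope and study its limit as $\lambda\to0$. Chen et al. [4] prove near-global convergence for its $\chi^2$ analogue under a Poincaré inequality, which fails for disconnected supports. Chizat et al. [5] obtain rates for population MMD flows with Riesz kernels.

The closest result is due to Logarajah, Knoblauch and Sharrock [6], who study the Gaussian MMD on the line with *optimized* weights. They show that every local minimum is $\varepsilon$-accurate once the number of particles exceeds a threshold. This threshold is $O(\varepsilon^{-4}\log(1/\varepsilon))$ for weights in the simplex, and $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ for free weights. Like them, we count zeros of a witness function and split coinciding particles. With fixed weights, however, the witness need not take a common value at the particles, and their maximum principle is unavailable. In the regime of bounded KALE we obtain accuracy $\varepsilon$ with $\varepsilon^{-o(1)}$ equally weighted particles, together with a matching obstruction.

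Several of our tools are classical. Bounding the weight of a node by a nonnegative test polynomial goes back to Bernstein's work on equal-weight quadrature; see [7, 8]. The extremal function governs polynomial Christoffel functions off the support [9], and kernel Christoffel functions are studied in [10]. Extrapolating through a truncated expansion is standard [11], and the distinction between multiple and simple points appears in Arnold's work on Vandermonde mappings [12]. The positivity of the Pfaffian in Lemma 1 follows from an integral formula of Tribe and Zaboronski [13, Eq. (19)]. We give a direct proof that also yields the derivative bound we need.

## 2 The soft support of the KALE

**Mathematical details and notation.** Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $\mathbb R^d$, with norm $\|\cdot\|$. Following [1],

$$
\mathrm{KALE}(P\,\|\,Q)=(1+\lambda)\max_{h\in\mathcal H}\Big\{1+\int h\,dP-\int e^h\,dQ-\frac\lambda2\|h\|^2\Big\}. \tag{1}
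$$

The maximizer is called the witness. We write $\|f\|_B=\sup_B|f|$ and

$$
n=\frac{\log(1/\lambda)}{\log\log(1/\lambda)} .
$$

All limits are taken as $\lambda\to0$, and "with high probability" means with probability tending to one. A number of particles $N=N_\lambda$ *has exponent* $\kappa\in(0,\infty)$ if $n^{-1}\log N\to\kappa$. In that case $N=\lambda^{-o(1)}$. The empirical measure of a configuration $Y\in(\mathbb R^d)^N$ is denoted $P_Y$.

**Mathematical assumptions.** The following hold throughout.

**Assumption 1 (Kernel).** $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$, with $\sigma>0$ fixed.

**Assumption 2 (Target).** The support $S$ of $Q$ is a finite union of disjoint closures of bounded Lipschitz domains. On $S$, the density of $Q$ is bounded above and below by positive constants.

We call a source $P_0=\rho Q$ *regular* if $\rho$ is bounded above and below by positive constants.

**The barrier.** Siciak's extremal function of $S$ is

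$$
V(x)=\sup\Big\{\frac{\log|p(x)|}{\deg p}\;:\;p\text{ a polynomial},\ \deg p\ge1,\ \|p\|_S\le1\Big\}.
$$

It is continuous, vanishes on $S$, is positive on $\mathbb R^d\setminus S$, and tends to infinity at infinity. For $d=1$ it is the Green function of $\mathbb C\setminus S$ with pole at infinity.

**Definition 1 (Basins).** A *$\kappa$-basin* is a connected component of $\{x\in\mathbb R^d:V(x)<\kappa\}$. The *critical level* is
$$
\kappa_*=\inf\{\kappa>0: S\text{ lies in a single }\kappa\text{-basin}\}.
$$

If $0<\kappa<\kappa_*$, then some $\kappa$-basin $U$ has $0<Q(U)<1$. For $d=1$, $\kappa_*$ is the maximum of $V$ over the convex hull of $S$.

**Theorem 1 (Soft support).** *For every $E>0$ and every nonempty compact $B\subset\mathbb R^d$,*

$$
\frac1n\log\sup\{P(B):\mathrm{KALE}(P\,\|\,Q)\le E\}\longrightarrow-\min_BV .
$$

*The upper bound holds uniformly over all targets supported in $S$.*

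Thus $nV$ acts as a potential that confines the source. Proofs of all statements are in the appendix.

## 3 KALE gradient flow across a gap

The KALE flow solves $\partial_tP_t+\operatorname{div}(P_tv_t)=0$ with $v_t=-(1+\lambda)\nabla h_t$, where $h_t$ is the witness of $P_t$. Its KALE decreases at the rate $\int|v_t|^2dP_t$ [1, Section 3]. A flow whose initial KALE is at most $E$ therefore belongs to the following class.

**Definition 2.** A weakly continuous solution $(P_t,v_t)$ of the continuity equation is *$E$-admissible* if $\mathrm{KALE}(P_t\,\|\,Q)\le E$ for all $t$ and $\iint|v_t|^2\,dP_t\,dt\le E$.

**Proposition 1 (Crossing time).** *Let $U$ be a $\kappa$-basin, $E>0$ and $0<\delta<\kappa$. For small $\lambda$, every $E$-admissible curve satisfies*

$$
|P_t(U)-P_0(U)|\le(1+\sqrt t\,)\,e^{-(\kappa-\delta)n/2}\qquad\text{for all }t\ge0 .
$$

Moving a fixed mass over the highest pass thus takes time at least $e^{(\kappa_*-o(1))n}$. Admissible curves attain this exponent, even when they consist of finitely many particles.

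**Proposition 2 (Optimality of the exponent).** *Let $N$ have exponent $\kappa>\kappa_*$. Let $Y$ be an i.i.d. sample of size $N$ from a regular source $P_0$, and let $E>\mathrm{KL}(P_0\,\|\,Q)$. With high probability, some $E$-admissible curve of $N$-particle measures starts at $P_Y$ and reaches KALE $o(1)$ in time $O(N)$.*

## 4 KALE particle descent across a gap

The algorithm is given a target $Q_\lambda$. This is either $Q$ or, as in [1], the empirical measure of $N$ i.i.d. samples of $Q$, drawn independently of the initial particles. It iterates

$$
Y^{(i)}_{\ell+1}=Y^{(i)}_\ell-\gamma(1+\lambda)\nabla h_\ell\big(Y^{(i)}_\ell\big),\qquad i=1,\dots,N, \tag{2}
$$

where $h_\ell$ is the witness of $\mathrm{KALE}(P_{Y_\ell}\,\|\,Q_\lambda)$. We allow any constant step size $0<\gamma\le\lambda\sigma^2/4$.

### 4.1 Below the threshold

**Theorem 2 (Freezing).** *Let $N$ have exponent $\kappa$, and let $E>0$. For small $\lambda$, the following hold whenever $\mathrm{KALE}(P_{Y_0}\,\|\,Q_\lambda)\le E$.*

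*(i) If $U$ is a fixed $\kappa'$-basin with $\kappa'>\kappa$, then no particle ever enters or leaves $U$.*

*(ii) Let $A$ be a union of components of $S$, with extremal function $V_A$. If all particles start in $A$ and $\kappa<\min_{S\setminus A}V_A$, then no particle ever reaches $S\setminus A$.*

Part (ii) shows that an empty component can be harder to reach than an underweighted one (see Section 5).

### 4.2 Above the threshold

Proposition 2 shows that a path exists above the threshold. On the line, the algorithm finds one.

**Theorem 3 (Convergence on the line).** *Let $d=1$. There is a function $\omega:(0,\infty)\to(0,\infty)$, depending only on $Q$ and satisfying $\omega(E)=O(\sqrt E)$ as $E\to0$, with the following property. Let $E>0$, let $N$ have exponent $\kappa>\kappa_*+\omega(E)$, and let*

$$
0<c<\frac12\Big(\frac{\kappa}{\kappa_*+\omega(E)}-1\Big).
$$

*Take $\lambda$ small. Then, with high probability over the target sample, for Lebesgue-almost every $Y_0$ with $\mathrm{KALE}(P_{Y_0}\,\|\,Q_\lambda)\le E$, the iterates (2) converge to a configuration $Y_\infty$ with*

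$$
\mathrm{KALE}(P_{Y_\infty}\,\|\,Q_\lambda)\le\lambda^c .
$$

The idea is as follows. At a stable critical point the particles sit at zeros of $h'$. Unless $h$ is almost constant, there are at most about $n$ such zeros, and at most about $n/2$ of them carry more than one particle. A polynomial with double zeros at these sites has degree about $n$.

At this degree, bounds in RKHS norm no longer control the difference between its integrals under the source and the reweighted target. An exact Pfaffian identity shows that the difference nevertheless has a sign. The singly occupied sites, each of mass $1/N$, must therefore carry the whole integral of the polynomial. This is impossible when $N$ is much larger than $e^{\kappa_*n}$.

**Corollary 1 (Sharp threshold).** *Let $d=1$, let $N$ have exponent $\kappa$, and start (2) from an i.i.d. sample of a regular source $P_0$.*

*(i) If $\kappa<\kappa_*$, there is an open set $U$, independent of $P_0$, with $0<Q(U)<1$ and $\partial U\cap S=\emptyset$, such that with high probability $P_{Y_\ell}(U)=P_0(U)+o(1)$ uniformly in $\ell$.*

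*(ii) If $\kappa>\kappa_*$, there are $E,c>0$ such that, whenever $\mathrm{KL}(P_0\,\|\,Q)<E$, with high probability the iterates converge and $\mathrm{KALE}(P_{Y_\infty}\,\|\,Q_\lambda)\le\lambda^c$. In particular $P_{Y_\infty}\to Q$ weakly, in probability.*

*(iii) For every regular source, the conclusion of (ii) holds for all sufficiently large $\kappa$.*

## 5 Examples

**Two slabs.** Let $S=[-1,-g]\cup[g,1]$ with $0<g<1$. Pulling back the Green function of an interval by a quadratic map gives, for $|x|\le g$,

$$
V(x)=\frac12\operatorname{arccosh}\frac{1+g^2-2x^2}{1-g^2},\qquad \kappa_*=V(0)=\frac12\log\frac{1+g}{1-g}.
$$

By Siciak's product formula [14], the set $S\times[-1,1]^{d-1}$ has the same critical level. So does each of its images under an invertible affine map. To leading order, only the width of the gap relative to the components matters, and its width relative to $\sigma$ does not.

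**An empty component.** In the same example, start all particles in $A=[g,1]$. By Theorem 2(ii), reaching the other interval requires an exponent of at least $\operatorname{arccosh}\frac{1+3g}{1-g}$. For a narrow gap this is about $\sqrt{8g}$, whereas $\kappa_*$ is about $g$. This is consistent with the difficulty with outliers reported in [1].

**Three rings.** A union of circles, as in the first experiment of [1], violates Assumption 2 and is much more expensive. The function
$$
f(x)=e^{-|x|^2/2\sigma^2}\prod_i\big(|x-c_i|^2-r_i^2\big)^2
$$
lies in $\mathcal H$ and vanishes exactly on the rings. Inequality (5) below then gives $P(B)=O(\sqrt\lambda)$ for compact $B$ disjoint from the rings. By the proofs of Proposition 1 and Theorem 2(i), a transfer between rings at bounded KALE requires both time and particle number at least of order $\lambda^{-1/2}$.

## 6 Discussion and further work

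We have identified the potential that the Gaussian KALE builds around the support of its target, and we have shown that its mountain pass is the exact particle threshold on the line. The results are asymptotic, and $n$ grows slowly, so they do not give numerical predictions at moderate $\lambda$. They also concern the regime of bounded KALE. For a source that starts away from the support, they apply from the moment the KALE has dropped to order one.

Two questions remain open. We prove convergence of the algorithm only for $d=1$. We also prove no upper bound on the time taken by the flow itself, since the curve in Proposition 2 is not a gradient flow.

# Appendix

Appendix A collects background facts. Appendices B to E prove the results in the order in which they were stated. They use the approximation lemmas of Appendix F, which depend only on Appendix A.

By rescaling we take $\sigma=1$, and we assume $\lambda\le1/10$. We write $w(x)=e^{-|x|^2/2}$ and

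$$
[f]=\|f\|_S+\sqrt\lambda\,\|f\| .
$$

Constants $C$ never depend on $\lambda$.

## A Mathematical background

**The witness.** Let $Q'$ be any probability measure on $S$, and suppose $\mathrm{KALE}(P\,\|\,Q')\le E$. Let $h$ be the witness, and put $\nu=e^hQ'$ and $\mu=P-\nu$. Let $\varphi(s)=s\log s-s+1=\sup_u(su-e^u+1)\ge0$. The optimality condition in (1), substituted back into (1), gives

$$
\lambda h=\int k(x,\cdot)\,d\mu(x),\qquad \frac{\mathrm{KALE}(P\,\|\,Q')}{1+\lambda}=\int\varphi(e^h)\,dQ'+\frac\lambda2\|h\|^2 . \tag{3}
$$

Hence $\|h\|\le\sqrt{2E/\lambda}$. Also, for every Borel set $G$ and every real $u$,

$$
u\,\nu(G)\le E+(e^u-1)\,Q'(G). \tag{4}
$$

In particular $\nu(S)\le E+2$. Since $\int f\,dP=\int f\,d\nu+\lambda\langle h,f\rangle$, we get

$$
\int f\,dP\le(E+2)\sup_Sf_++\sqrt{2\lambda E}\,\|f\|\qquad(f\in\mathcal H). \tag{5}
$$

**Polynomial inequalities.** By the interior cone condition, $S$ is a union of congruent copies of one convex body. This implies the continuity of $V$ on $\mathbb C^d$ [14, Chapter 5]. For $\deg p\le j$ and $j\ge1$,

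$$
|p(x)|\le e^{jV(x)}\|p\|_S\quad(x\in\mathbb C^d),\qquad \|p\|_S\le Cj^{2d}\int|p|\,dQ . \tag{6}
$$

The first inequality follows from the definition of $V$. The second follows from Markov's inequality $\|\nabla p\|_K\le C_Kj^2\|p\|_K$ on convex bodies $K$ [15], which gives $|p|\ge\|p\|_S/2$ on a subset of $S$ of volume at least $j^{-2d}/C$. At real points, real polynomials suffice in the definition of $V$: multiply by a phase and take the real part.

We also use the Remez inequality [16, Theorem 5.1.1]. For $0<\varepsilon<1$ put $\omega_\varepsilon=\log\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}$. For a real univariate $p$ of degree at most $j$ and a compact interval $I$,

$$
\big|\{x\in I:|p(x)|\ge e^{-j\omega_\varepsilon}\|p\|_I\}\big|\ge\varepsilon|I| . \tag{7}
$$

**The algorithm as gradient descent.** Put $J(Y)=N\cdot\mathrm{KALE}(P_Y\,\|\,Q_\lambda)$. The analytic implicit function theorem, applied to the first equation in (3), shows that $J$ is real analytic and that $\nabla_iJ=(1+\lambda)\nabla h(Y^{(i)})$. So (2) is gradient descent on $J$. Differentiating again,

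$$
\frac{v^\top\nabla^2J\,v}{1+\lambda}=\sum_iv_i^\top\nabla^2h(Y^{(i)})\,v_i+\frac1N\big\langle u_v,(\Sigma+\lambda)^{-1}u_v\big\rangle, \tag{8}
$$

where $u_v=\sum_iv_i\cdot\nabla_1k(Y^{(i)},\cdot)$ and $\Sigma=\int k(x,\cdot)\otimes k(x,\cdot)\,d\nu(x)\succeq0$.

Strong concavity in (1) gives $\lambda\|h\|\le\mathrm{MMD}(P_Y,Q_\lambda)\le\sqrt2$. Moreover $\|\nabla^2h\|_{\rm op}\le\sqrt3\,\|h\|$ and $\|u_v\|^2\le N|v|^2$. Hence $\|\nabla^2J\|_{\rm op}\le\Lambda:=(1+\lambda)(1+\sqrt6)/\lambda$ everywhere, and $\gamma\Lambda<1$. This has three consequences.

* **(G1)** By Taylor's formula, $J\le J(Y_\ell)$ on the segment from $Y_\ell$ to $Y_{\ell+1}$.
* **(G2)** Since $J$ is analytic, bounded iterates converge to a critical point [18].
* **(G3)** The initial points from which the iterates converge to a critical point with a negative Hessian eigenvalue form a Lebesgue-null set [19].

## B Proof of Theorem 1

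Put $\kappa=\min_BV$.

**Upper bound.** We may assume $\kappa>0$. Fix $0<\delta<\kappa$ and $0<\theta<1$. By compactness there are finitely many real polynomials $p_l$, of degrees $d_l\ge1$ and with $\|p_l\|_S\le1$, such that every $x\in B$ satisfies $|p_l(x)|>e^{(\kappa-\delta)d_l}$ for some $l$. Set

$$
f=w\sum_lp_l^{\,2\lfloor\theta n/2d_l\rfloor}. \tag{9}
$$

Then $f\ge0$ everywhere, $f\le C$ on $S$, and $f\ge e^{\theta(\kappa-\delta)n}/C$ on $B$. By Lemma 3(a), $\sqrt\lambda\|f\|\to0$. Inequality (5) gives $P(B)\le Ce^{-\theta(\kappa-\delta)n}$ for any target supported in $S$. Now let $\theta\to1$ and $\delta\to0$.

**Lower bound.** Take $x\in B$ with $V(x)=\kappa$. Let $\delta>0$, $\eta=e^{-(\kappa+\delta)n}$ and $P=(1-\eta)Q+\eta\delta_x$. Choose $\theta>1$ with $\theta\kappa<\kappa+\delta$. Lemma 3(b) gives $|\int f\,d(P-Q)|\le C\eta e^{\theta\kappa n}[f]$ for all $f\in\mathcal H$. Lemma 5 with $\rho=1$ then gives $\mathrm{KALE}(P\,\|\,Q)\to0$, while $P(B)\ge\eta$. ∎

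## C Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We have $V=\kappa$ on $\partial U$, so $B=\{|V-\kappa|\le\delta/4\}$ is a compact neighborhood of $\partial U$. Mollifying $\mathbf 1_U$ gives a smooth $\chi$ with values in $[0,1]$ such that $\chi=\mathbf 1_U$ and $\nabla\chi=0$ outside $B$. By Theorem 1, $P_s(B)\le\eta:=e^{-(\kappa-\delta/2)n}$ for all $s$. The continuity equation and the Cauchy-Schwarz inequality give

$$
|P_t(U)-P_0(U)|\le2\eta+\int_0^t\!\!\int_B|\nabla\chi|\,|v_s|\,dP_s\,ds\le2\eta+C\sqrt{t\eta E}.
$$

This implies the claim for small $\lambda$. ∎

**Proof of Proposition 2.** Choose $\kappa'>\kappa_*$ and $\theta>1$ with $\theta\kappa'<\kappa$. The compact set $S$ lies in one $\kappa'$-basin $U$, which is bounded, open and connected. So there is $D<\infty$ such that any two points of $S$ are joined in $U$ by a path of length at most $D$.

Draw i.i.d. points $Z^{(1)},\dots,Z^{(N)}$ from $Q$. Move the particles one after another from $Y^{(i)}$ to $Z^{(i)}$ along such paths, at speed $E/D$. The total time is at most $ND^2/E$. Each move contributes at most $E/N$ to $\iint|v_t|^2\,dP_t\,dt$.

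Write $P_0=\rho Q$. Let $P$ be the empirical measure at a moment when $l$ moves have been completed, and put $\rho_l=l/N+(1-l/N)\rho$. Apply Lemma 4 to the resting particles and Lemma 3(b) to the moving one. With high probability, at all times and for all $f\in\mathcal H$,

$$
\Big|\int f\,d(P-\rho_lQ)\Big|\le C\big(N^{-1/4}+N^{-1}e^{\theta\kappa'n}\big)[f].
$$

Lemma 5 and the convexity of the KL now give $\mathrm{KALE}(P\,\|\,Q)\le(1-l/N)\,\mathrm{KL}(P_0\,\|\,Q)+o(1)$, uniformly along the curve. ∎

## D Proof of Theorem 2

Interpolate linearly between the iterates. By (G1), the KALE is at most $E$ along the resulting continuous path.

(i) A particle on $\partial U$ would give $1/N\le e^{-(\kappa'+o(1))n}$ by Theorem 1. This is false for small $\lambda$.

(ii) Choose $\kappa<\kappa'<\min_{S\setminus A}V_A$, and put $\Omega=\{V_A<\kappa'\}$. The compact sets $\overline\Omega$ and $S\setminus A$ are disjoint. By the Weierstrass theorem, some polynomial $g$ satisfies $g\ge1$ on $\overline\Omega$ and $g\le0$ on $S\setminus A$.

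Let $f$ be the function (9) built with $A$ in place of $S$ and with $B=\partial\Omega$. Then $gf\le C$ on $S$ and $gf\ge f\ge0$ on $\overline\Omega$. Lemma 3(a), applied to $A$, gives $\sqrt\lambda\|gf\|\to0$.

At the first time a particle touches $\partial\Omega$, all particles are in $\overline\Omega$. Inequality (5) for $gf$ then gives $e^{\theta(\kappa'-\delta)n}\le CN$. This is false for small $\lambda$ if $\theta$ and $\delta$ are chosen with $\theta(\kappa'-\delta)>\kappa$. ∎

## E Proofs of Theorem 3 and Corollary 1

In this section $d=1$.

### E.1 A Pfaffian identity

Let $\alpha(t,x)=\partial_tk(t,x)=(x-t)e^{-(x-t)^2/2}$, which is antisymmetric. For $Z=(z_1,\dots,z_{2q})$ put

$$
\Theta(Z)=\frac{\operatorname{Pf}\,[\alpha(z_i,z_l)]_{i,l}}{\prod_{i<l}(z_l-z_i)},\qquad\Theta(\emptyset)=1 .
$$

The numerator is entire and alternating, so $\Theta$ extends to a symmetric entire function.

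**Lemma 1.** *On $\mathbb R^{2q}$ we have $\Theta>0$ and $|\partial_i\log\Theta(Z)|\le\max Z-\min Z$. Moreover $\Theta(0,\dots,0)=\prod_{l=0}^{q-1}1/(2l)!$.*

*Proof.* We have
$$
\alpha(t,x)=w(t)w(x)\sum_{j\ge0}\frac{t^jx^{j+1}-t^{j+1}x^j}{j!}.
$$
Let $v_j=(z_1^j,\dots,z_{2q}^j)$. Taking the $q$-th exterior power of $\sum_jv_j\wedge v_{j+1}/j!$ gives the following case of the minor summation formula [20]:

$$
\operatorname{Pf}\,[\alpha(z_i,z_l)]=\prod_iw(z_i)\sum_{j_1,\dots,j_q}\frac{\det(v_{j_1},v_{j_1+1},\dots,v_{j_q},v_{j_q+1})}{j_1!\cdots j_q!}.
$$

The sum is over $j_1\ge0$ and $j_{l+1}\ge j_l+2$. Each determinant has increasing exponents, so it equals $\prod_{i<l}(z_l-z_i)$ times a Schur polynomial. Thus $\Theta=\Psi\prod_iw(z_i)$, where the entire function $\Psi$ has nonnegative Taylor coefficients and the stated constant term.

By its definition, $\Theta$ is invariant under a common translation of its arguments and under $Z\mapsto-Z$. Translate so that $\min Z=0$. Then $\Psi>0$ and $\partial_i\Psi\ge0$. Hence $\Theta>0$ and $\partial_i\log\Theta\ge-(z_i-\min Z)$. Reflection gives $\partial_i\log\Theta\le\max Z-z_i$. ∎

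**Lemma 2.** *Let $\lambda h=\int k(x,\cdot)\,d\mu(x)$ for a compactly supported signed measure $\mu$. Let $Z$ be a list of zeros of $h'$, of even length, in which $y_1,\dots,y_m$ occur exactly twice and every other entry occurs once. Put $T(x)=\prod_{z\in Z}(x-z)$ and $T_i(x)=T(x)/(x-y_i)^2$, and let $Z_i$ be $Z$ with one copy of $y_i$ removed. Then for $t\notin Z$,*

$$
\int(x-t)\,T(x)\,\Theta(Z,t,x)\,d\mu(x)=\lambda\,\frac{h'(t)\,\Theta(Z)}{T(t)}+\lambda\sum_{i=1}^m\frac{h''(y_i)\,\Theta(Z_i,t)}{(y_i-t)\,T_i(y_i)} . \tag{10}
$$

*Proof.* Let $u=(u_1,\dots,u_{2q+1})$ have distinct entries. Expand the Pfaffian at $(u,x)$ along its last column, and divide by $\prod_{i<l}(u_l-u_i)$. The cofactor signs cancel against those of the Vandermonde quotients, leaving

$$
\Theta(u,x)\prod_l(x-u_l)=\sum_l\frac{\alpha(u_l,x)\,\Theta(u\setminus u_l)}{\prod_{i\ne l}(u_l-u_i)} .
$$

Integrate against $\mu$, using $\int\alpha(u_l,x)\,d\mu(x)=\lambda h'(u_l)$. Take $u=(Z,t)$, with the second copy of each $y_i$ replaced by $y_i+\varepsilon$. The terms at zeros of $h'$ vanish. Since $h'(y_i+\varepsilon)/\varepsilon\to h''(y_i)$, the limit $\varepsilon\to0$ is (10). ∎

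### E.2 Proof of Theorem 3

Let $[a,b]$ be the convex hull of $S$. By the Dvoretzky-Kiefer-Wolfowitz inequality, with high probability

$$
|Q_\lambda(I)-Q(I)|\le N^{-1/4}\quad\text{for all intervals }I. \tag{11}
$$

The rest of the proof is deterministic given (11). The function $\omega$ is defined in Step 6. Choose $\theta$ with $\theta>1+2c$ and $\theta(\kappa_*+\omega(E))<\kappa$, and put $L=n^{2/3}$. Note that $L=o(n)$, while $L^2$ is of larger order than $n\log n\sim\log(1/\lambda)$.

**Step 1: reduction to stable critical points.** Let $S\subset[-R_0,R_0]$, and let $y$ be a particle in a configuration with KALE at most $E$. Since $N\sqrt\lambda\to0$, inequality (5) with $f=k(y,\cdot)$ gives $y^2\le Cn$. Next take $f(x)=w(x)(x/R_0)^{2\lfloor n/4\rfloor}$. By Lemma 3(a) and (5),

$$
e^{-y^2/2}\,(y/R_0)^{2\lfloor n/4\rfloor}\le(E+3)N .
$$

So $S$ and all particles lie in $[-R+1,R-1]$, for some $R$ independent of $\lambda$.

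By (G1), (G2) and (G3), for almost every $Y_0$ in the theorem the iterates converge to a critical point with positive semidefinite Hessian. At such a point $h'$ vanishes at every particle. If two particles share a position $y$, moving them in opposite directions gives $u_v=0$ in (8), so $h''(y)\ge0$.

Suppose, for a contradiction, that along a sequence $\lambda\to0$ there are such critical points $P$ with $\lambda^c<\mathrm{KALE}(P\,\|\,Q_\lambda)\le E$. Since $e^h\ge1+h$, the KALE is at most $2\int h\,d(P-Q_\lambda)$. Therefore

$$
\max_{[-R,R]}h-\min_{[-R,R]}h\ge\lambda^c/2 . \tag{12}
$$

**Step 2: $h'$ has few zeros.** Let $M$ be the number of zeros of $h'$ in $[-R,R]$, counted with multiplicity, and put $j=\lceil\theta n\rceil$. The reproducing property gives $|h^{(j+1)}|\le\sqrt{(2j+1)!!}\,\|h\|$. If $M\ge j$, the error formula for polynomial interpolation yields

$$
\|h'\|_{[-R,R]}\le\frac{(2R)^j}{j!}\sqrt{(2j+1)!!}\,\sqrt{2E/\lambda}=\lambda^{(\theta-1)/2+o(1)} .
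$$

This contradicts (12). Hence $M\le\theta n$.

**Step 3: $h$ has a zero $x_0\in[-L,L]$.** Suppose instead that $h$ has a constant sign $s$ on $[-L,L]$. Then $s(\nu(S)-1)=s\int(e^h-1)\,dQ_\lambda>0$. On the other hand, (3) gives $\lambda\int_{\mathbb R}h\,dx=\sqrt{2\pi}\,(1-\nu(S))$. Thus $s\int_{\mathbb R}h\,dx<0$. Equation (3) also gives

$$
\lambda|h(x)|\le(E+3)\,e^{-(|x|-R)^2/2}\qquad(|x|\ge R). \tag{13}
$$

It follows that $\int_{-L}^L|h|\le\int_{|x|>L}|h|\le e^{-L^2/3}$. Since $|h'|\le\sqrt{2E/\lambda}$, the norm $\|h\|_{[-R,R]}$ is smaller than every power of $\lambda$. This contradicts (12).

**Step 4: the multiply occupied sites.** Let $y_1<\dots<y_m$ be the points of $[a,b]$ that carry at least two particles. At most $M$ other particles lie in $[a,b]$.

We first show that $2m\le M+1$. A site with $h''(y_i)=0$ is at least a double zero of $h'$. At a site with $h''(y_i)>0$, the function $h'$ crosses zero upwards. Between two consecutive sites of the second kind, $h'$ has an odd number of zeros with multiplicity. That number therefore exceeds twice the number of intermediate sites of the first kind. Summing gives $M\ge2m-1$.

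Next we show that $m\to\infty$. By (3), the kernel embedding of $P-\nu$ tends to zero. Passing to a subsequence, $P$ and $\nu$ converge weakly to the same probability measure on $S$, and in particular $\nu(S)\to1$. By (4) and (11), this limit gives every open interval $I$ mass at most $(E+e^uQ(I))/u$, for all $u>0$. So it has no atoms. But on $(a,b)$, the measure $P$ is carried by $m$ points up to a mass $M/N\to0$. Hence $m$ cannot be bounded along a subsequence.

**Step 5: the singly occupied sites carry a polynomial.** Let $z_-$ be the rightmost particle in $(-\infty,a)$, and let $z_+$ be the leftmost particle in $(b,\infty)$. Put

$$
p(x)=(x-z_-)(z_+-x)\prod_{i=1}^m(x-y_i)^2,
$$

omitting the factor of $z_\pm$ when that particle does not exist. Then $\deg p\le\theta n+3$. Also $p\ge0$ on $[a,b]$, and $p\le0$ at every particle outside $[a,b]$.

We claim that there is a positive function $r$ on $[-R+1,R-1]$ with

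$$
\max r\le e^{o(n)}\min r,\qquad\int p\,r\,d\mu\ge-e^{-L^2}\min r . \tag{14}
$$

*Case 1: exactly one of $z_\pm$ exists.* Call it $t$. Let $Z$ list each $y_i$ twice, and put $r(x)=\Theta(Z,t,x)$. By Lemma 1, $\max r\le e^{4R^2}\min r$. In (10) we have $h'(t)=0$, $h''(y_i)\ge0$ and $T_i(y_i)>0$. The right side of (10) is therefore nonnegative if $t=z_-$, and nonpositive if $t=z_+$. In both cases $\int p\,r\,d\mu\ge0$.

*Case 2: both or neither of $z_\pm$ exist.* Let $Z$ list the $2q$ zeros of $p$ with multiplicity. Then $p=sT$ with $s=\pm1$, and $sT_i(y_i)>0$ for all $i$. Claim (14) is invariant under reflection of the line, so we may assume $x_0\le0$.

Multiply (10) by $sT(t)/\Theta(Z)$ and integrate over $t\in[-2L,x_0]$. Since $h(x_0)=0$,

$$
\int p\,r\,d\mu=-s\lambda h(-2L)+\lambda\sum_i\frac{\beta_i\,h''(y_i)}{sT_i(y_i)}, \tag{15}
$$

where

$$
r(x)=\int_{-2L}^{x_0}(x-t)\,T(t)\,\frac{\Theta(Z,t,x)}{\Theta(Z)}\,dt,\qquad\beta_i=\int_{-2L}^{x_0}\frac{T(t)}{y_i-t}\,\frac{\Theta(Z_i,t)}{\Theta(Z)}\,dt .
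$$

Both integrands are positive for $t\le-R$. If $x_0>-R$, compare the part $[-R,x_0]$ of each integral with the part $[-6R,-5R]$. Each integrand has at least $2m-1$ linear factors in $t$. In absolute value, these are at most $2R$ on the first interval and at least $4R$ on the second. By Lemma 1, the factor $\Theta$ changes by a ratio of at most $e^{42R^2}$ between the two intervals. Since $m\to\infty$, the first part is eventually at most half of the second in absolute value.

Consequently $\beta_i>0$. Also, $r(x)$ lies between $1/2$ and $3/2$ times the same integral restricted to $t\le-R$. In that range, changing $x$ alters $x-t$ by a ratio of at most $2R$, and alters $\Theta(Z,t,x)$ by a ratio of at most $e^{2R(2L+R)}$. So $\max r\le e^{O(L)}\min r$, which is the first half of (14).

To bound $r$ from below, restrict to $t\in[-L-1,-L]$, where $(x-t)T(t)\ge1$. Apply Lemma 1, moving the arguments of $\Theta$ away from $0$ one at a time and moving $t$ last. Since $q=O(n)$,

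$$
\frac{\Theta(Z,t,x)}{\Theta(Z)}\ge\frac{e^{-L^2/2-O(n)}}{(2q)!}=e^{-(1/2+o(1))L^2}.
$$

By (13), $\lambda|h(-2L)|\le e^{-(2+o(1))L^2}$. This is at most $e^{-L^2}\min r$ for small $\lambda$. The sum in (15) is nonnegative, so the second half of (14) follows.

Now recall that $\mu=P-\nu$. Only the singly occupied sites in $[a,b]$ contribute positively to $\int p\,r\,dP$, and there are at most $M$ of them. The leading coefficient of $p$ is $\pm1$, so Chebyshev's bound gives $\|p\|_{[a,b]}\ge e^{-O(n)}$. The term $e^{-L^2}$ in (14) can therefore be absorbed, and we obtain

$$
\int p\,d\nu\le\frac{e^{o(n)}}N\,\|p\|_{[a,b]} . \tag{16}
$$

**Step 6: a lower bound for the same integral.** Let $j=\deg p$. For $0<\varepsilon<1$ put
$$
G=\{x\in S:p(x)\ge e^{-j\omega_\varepsilon}\|p\|_S\}.
$$
This set is a union of $O(n)$ intervals, so $Q_\lambda(G)=Q(G)+o(1)$ by (11). We choose $\varepsilon$, depending only on $E$ and $Q$, so that $\nu(G)$ is bounded below.

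Apply (7) on a component of $S$ where $\|p\|_S$ is attained. This gives $Q(G)\ge c_0\varepsilon$, where $c_0>0$ depends only on $Q$. If $E\le c_0/8$, take $\varepsilon=4E/c_0$. Then (4) with $u=-1$ gives $\nu(G)\ge(1-e^{-1})Q_\lambda(G)-E\ge E$ for small $\lambda$.

If $E>c_0/8$, apply (7) on $[a,b]$ instead, which gives $Q(S\setminus G)\le C(1-\varepsilon)$. By (4) with $u=4E$, we have $\nu(S\setminus G)\le1/2$ once $\varepsilon$ is close enough to $1$. Since $\nu(S)\to1$, it follows that $\nu(G)\ge1/3$.

Define $\omega(E)=\omega_\varepsilon$ for this choice of $\varepsilon$. Then $\omega(E)=O(\sqrt E)$ as $E\to0$. Since $\kappa_*=\max_{[a,b]}V$, inequality (6) gives

$$
\int p\,d\nu\ge C^{-1}e^{-j\omega(E)}\|p\|_S\ge C^{-1}e^{-j(\kappa_*+\omega(E))}\|p\|_{[a,b]} .
$$

Comparing with (16) and using $j\le\theta n+3$, we find $\kappa\le\theta(\kappa_*+\omega(E))$. This contradicts the choice of $\theta$. ∎

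### E.3 Proof of Corollary 1

By Lemmas 4 and 5, the initial KALE is at most $\mathrm{KL}(P_0\,\|\,Q)+o(1)$ with high probability.

For (i), take $\kappa<\kappa'<\kappa_*$ and a $\kappa'$-basin $U$ that meets $S$. Apply Theorem 2(i) and the law of large numbers.

For (ii), choose $E$ with $\omega(E)<\kappa-\kappa_*$. For (iii), choose any $E>\mathrm{KL}(P_0\,\|\,Q)$ and any $\kappa>\kappa_*+\omega(E)$. In both cases Theorem 3 applies, because the initial configuration has a density and is independent of $Q_\lambda$. Finally, when the KALE tends to zero, (3) shows that $\nu-Q_\lambda\to0$ in total variation and that $P_{Y_\infty}-\nu\to0$ weakly. ∎

## F Auxiliary lemmas

We use repeatedly that $C^j\,j!=\lambda^{-\theta+o(1)}$ when $j=\theta n+O(1)$ and $C,\theta>0$ are fixed.

**Lemma 3 (Reduction to polynomials).**

*(a) Let $\theta>0$. If $\deg p\le\theta n+O(1)$, then $\|wp\|\le\lambda^{-\theta/2+o(1)}\|p\|_S$.*

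*(b) Let $\theta>1$, and let $K$ be a fixed ball containing $S$. For each $f\in\mathcal H$ there is a polynomial $p$ of degree at most $\lceil\theta n\rceil$ with $\|f-wp\|_K\le\lambda^{\theta/2+o(1)}\|f\|$. Consequently $\|p\|_S\le C[f]$, and $|f(x)|\le Ce^{\theta nV(x)}[f]$ on $K$.*

*Proof.* The functions $e_\beta(x)=w(x)x^\beta/\sqrt{\beta!}$, for $\beta\in\mathbb N^d$, form an orthonormal basis of $\mathcal H$ [17].

(a) Let $\deg p\le j$. By (6) on the unit polydisc and Cauchy's estimates, the coefficients of $p$ are at most $C^j\|p\|_S$ in absolute value. Hence $\|wp\|^2\le(j+1)^dC^{2j}j!\,\|p\|_S^2$.

(b) Truncate the expansion of $f$ at degree $j=\lceil\theta n\rceil$. By the Cauchy-Schwarz inequality, the squared error at $x$ is at most

$$
\|f\|^2e^{-|x|^2}\sum_{l>j}\frac{|x|^{2l}}{l!}\le\|f\|^2\,\frac{|x|^{2j+2}}{(j+1)!}.
$$

The remaining claims follow from (6) and the positivity of $w$ on $S$. ∎

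**Lemma 4 (Sampling).** *Let $N$ have a positive exponent. Let $Z^{(1)},\dots,Z^{(N)}$ be i.i.d. in $S$, and let $u$ be a fixed bounded function. With high probability, for all $l\le N$ and all $f\in\mathcal H$,*

$$
\Big|\frac1N\sum_{i\le l}\big((uf)(Z^{(i)})-\mathbb E\,(uf)(Z^{(i)})\big)\Big|\le CN^{-1/4}[f].
$$

*Moreover, with high probability, $[f]\le Cn^{2d}\big(\int|f|\,dQ_\lambda+\sqrt\lambda\|f\|\big)$ for all $f\in\mathcal H$.*

*Proof.* The polynomials of degree at most $4n+2$, with the norm $\|\cdot\|_S$, form a space of dimension $D=O(n^d)$. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Apply Hoeffding's inequality at level $N^{-1/4}/D$ to each basis element and each $l$. The total failure probability is at most $2DN\exp(-\sqrt N/CD^2)$, which tends to zero.

This proves the first inequality for such polynomials $p$ in place of $f$, with right side $N^{-1/4}\|p\|_S$. Applying it with the weight $uw$, and using Lemma 3(b) with $\theta=2$, gives the claim for $f\in\mathcal H$.

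For the second inequality, let $\deg p\le2n+1$. By (6) for $p^2$ and the polynomial bound just proved,

$$
\|p\|_S^2\le Cn^{2d}\int p^2\,dQ_\lambda+o(1)\|p\|_S^2 .
$$

Thus $\|p\|_S\le Cn^{2d}\int|p|\,dQ_\lambda$. Lemma 3(b) with $\theta=2$ transfers this to $\mathcal H$. When $Q_\lambda=Q$, no sampling is involved. ∎

**Lemma 5 (Stability of the KALE).** *Let $\rho Q$ be a regular source and let $\delta>0$. Suppose that $|\int f\,d(P-\rho Q)|\le Ce^{-\delta n}[f]$ for all $f\in\mathcal H$. Then, with high probability,*

$$
\mathrm{KALE}(P\,\|\,Q_\lambda)\le\mathrm{KL}(\rho Q\,\|\,Q)+o(1).
$$

*For $Q_\lambda=Q$ the bound is deterministic, and it is uniform over all $\rho$ with given positive upper and lower bounds.*

*Proof.* By Lemma 4 with $u=\rho$, there is $\varepsilon\to0$ such that, for all $f\in\mathcal H$,

$$
\Big|\int f\,d(P-\rho Q_\lambda)\Big|\le\varepsilon\Big(\int|f|\,dQ_\lambda+\sqrt\lambda\|f\|\Big).
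$$

The expression maximized in (1), evaluated at $f$, is therefore at most

$$
\int\big(\rho f+\varepsilon|f|-e^f+1\big)\,dQ_\lambda+\varepsilon\sqrt\lambda\|f\|-\frac\lambda2\|f\|^2\le\int\max_\pm\varphi(\rho\pm\varepsilon)\,dQ_\lambda+\frac{\varepsilon^2}2 .
$$

By the uniform continuity of $\varphi$ on compact sets and the law of large numbers, the right side tends to $\int\varphi(\rho)\,dQ=\mathrm{KL}(\rho Q\,\|\,Q)$. ∎
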